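# Graph coloring and lower bounds for the entropy production rate of master equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salazar showed that the entropy production per jump $D$ of a master equation is at least $2w\tanh^{-1}w$, where $w$ is the sum of the absolute currents per jump. We determine how far the constant 2 can be raised when the network is known. Consider a finite connected network whose rates obey detailed balance. At any distance from equilibrium, 2 can be replaced by $3h/(h+1)$, where $h\geq2$ is Hoffman's eigenvalue bound for the chromatic number $\chi$, computed from the instantaneous edge conductances. No constant above $3\chi/(\chi+1)$ is possible, and the new constant is optimal for every integer $h$. The resulting ceiling $12/5$ for planar networks is equivalent to the four color theorem. If $h$ is computed from the jump frequencies instead, the least $D$ at given integer $h$ and $w\geq1/2$ is of order $h\ln[1+1/(h(1-w))]$, which can exceed Salazar's bound by an arbitrarily large factor. For steady states on planar networks with $N$ states, prescribed jump frequencies and no edge that dominates a cut, the largest possible gain in the constant is of order $\sqrt{\ln N}$.

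***Introduction -*** The second law states that the entropy production rate $\overline\pi$ is non-negative. Stochastic thermodynamics refines it with positive lower bounds that depend on how the system moves [1]. For a master equation, Schnakenberg's theory [2] writes $\overline\pi=\sum_eJ_eF_e$ in terms of the currents $J_e$ and forces $F_e$ on the edges of a graph.

Let $z$ be the mean number of jumps per unit time, and let $w=\sum_e|J_e|/z$ be the weight of the graph. From a general theorem on involutions, Salazar [3] obtained
$$
D:=\overline\pi/z\;\geq\;B(w):=2w\tanh^{-1}w. \tag{1}
$$
The inequality was also found by Dechant [4] and by Van Vu and Saito [5], and it sharpens the estimate behind the classical speed limit [6]. Later forms replace $z$ by the total mobility [5] or by a general mean of the forward and backward fluxes [7].

These bounds are tight when the rates can be chosen freely. In the associated speed limits, the graph enters through a Wasserstein speed [4,5,7,8]. That speed is a lower estimate of $\sum_e|J_e|$, so it does not strengthen (1). The pattern of jumps has been used to bound other quantities, such as spectral shifts [9], but we know of no earlier determination of its effect on the constant in (1).

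There is a simple reason to expect such an effect. Equality in (1) requires $|F_e|$ to be the same on all edges. If the rates obey detailed balance, the forces sum to zero around every cycle, which is impossible for equal nonzero magnitudes on an odd cycle. This is visible in the simulations of [3], where two levels saturate (1), while three or four fully connected levels do not.

In this letter, we quantify this obstruction. For rates obeying detailed balance and any positive distribution, we prove
$$
D\;\geq\;\frac{3h}{h+1}\,w\tanh^{-1}w, \tag{2}
$$
where $h$ is the Hoffman number [10] of the conductances $J_e/F_e$, defined below. Bipartite graphs have $h=2$ and give back (1). All other graphs have $h>2$. We also show that the constant never exceeds $3\chi/(\chi+1)$, where $\chi$ is the chromatic number, even if every rate is known. The two constants agree when $h=\chi$, and they are then approached in the limit of weak forces.

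We first set up the formalism and prove the theorem, which also covers the strongly irreversible regime $w\to1$. We then apply it to fully connected systems and to planar networks. Last, we treat steady states, where the constraint falls on the currents and the improvement has no constant ceiling.

***Formalism -*** Consider $\dot p_i=\sum_j(W_{ij}p_j-W_{ji}p_i)$ on $N\geq2$ states, with $N$ finite. We assume that all $p_i>0$, that $W_{ij}>0$ if and only if $W_{ji}>0$, and that the graph $G$ of allowed transitions is connected. A *system* is a pair $(W,p)$ at one instant, so the rates may depend on time. On an edge $e=\{i,j\}$, define
$$
J_{ij}=W_{ij}p_j-W_{ji}p_i,\qquad F_{ij}=\ln\frac{W_{ij}p_j}{W_{ji}p_i}.
$$
The *traffic* is $a_e=W_{ij}p_j+W_{ji}p_i$, the frequency of jumps in either direction, and $z=\sum_ea_e$. The *conductance* is $c_e=J_e/F_e$, with $c_e=a_e/2$ if $F_e=0$.

For positive edge weights $b$, write $\langle g\rangle_b=\sum_eb_eg_e/\sum_eb_e$. Since $J_e=a_e\tanh(F_e/2)$,
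$$
w=\Big\langle\tanh\frac{|F|}2\Big\rangle_a,\qquad D=\Big\langle|F|\tanh\frac{|F|}2\Big\rangle_a. \tag{3}
$$

The rates *obey detailed balance* if $W_{ij}p^{\rm eq}_j=W_{ji}p^{\rm eq}_i$ for some positive $p^{\rm eq}$. The actual distribution $p$ is unrestricted. Equivalently, $F_{ij}=f_j-f_i$ for a potential $f$, namely $f_i=\ln(p_i/p_i^{\rm eq})$. Any traffic and any potential occur together in such a system: choose any positive $p$ and set
$$
W_{ij}p_j=\frac{a_{ij}}{1+e^{f_i-f_j}}. \tag{4}
$$

We attach two numbers to the weights $b$. Let $d_i=\sum_jb_{ij}$, and let $\lambda$ be the smallest eigenvalue of the matrix $b_{ij}/\sqrt{d_id_j}$, where $b_{ij}=0$ off the edges. Then $-1\leq\lambda<0$, with $\lambda=-1$ exactly when $G$ is bipartite. The *Hoffman number* is
$$
h(b)=1-1/\lambda\;\geq2.
$$
The complete graph $K_k$ with equal weights has $h=\chi=k$. Next, with $|\nabla f|_e=|f_i-f_j|$, define
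$$
\kappa(b)=2\min_{f\ \text{nonconstant}}\frac{\langle|\nabla f|^2\rangle_b}{\langle|\nabla f|\rangle_b^2}.
$$
Optimizing over the scale of $f$ gives the equivalent form
$$
\max_f\,\big\langle|\nabla f|-|\nabla f|^2\big\rangle_b=\frac1{2\kappa(b)}. \tag{5}
$$

***Theorem -*** *Let $G$ be a finite connected graph with at least two vertices and chromatic number $\chi$.*

*(i) For all positive edge weights $b$,*
$$
\frac{3h(b)}{h(b)+1}\;\leq\;\kappa(b)\;\leq\;\frac{3\chi}{\chi+1}. \tag{6}
$$

*(ii) Every system on $G$ whose rates obey detailed balance satisfies*
$$
D\geq\kappa(c)\,w\tanh^{-1}w,\qquad D\geq\kappa(a)\,w^2. \tag{7}
$$
*The first constant is optimal among such systems with given $c$, and the second among those with given $a$. For fixed rates with equilibrium traffic $a^{\rm eq}$,*
$$
\liminf_{p\to p^{\rm eq}}D/w^2=\kappa(a^{\rm eq}). \tag{8}
$$

*(iii) Every such system satisfies, with $h=h(a)$,*
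$$
D\;\geq\;\frac w4\Big[(h+1)\ln\Big(1+\frac1{h(1-w)}\Big)-5\Big]. \tag{9}
$$
*Conversely, for every integer $h\geq2$ and every $0<w<1$, some system on $K_h$ with detailed balance has these values of $h(a)$ and $w$, and*
$$
D\;\leq\;\frac{h+1}3\ln\Big(1+\frac4{h(1-w)}\Big). \tag{10}
$$

*Proof -* (i) Put $q=1/h\in(0,1/2]$, so that $\lambda=-q/(1-q)$. By the definition of $\lambda$, every real vector $u$ satisfies
$$
2\langle u_iu_j\rangle_b\geq\lambda\langle u_i^2+u_j^2\rangle_b,
\quad\text{that is,}\quad
\langle(u_i-u_j)^2\rangle_b\leq\frac{\langle u_i^2+u_j^2\rangle_b}{1-q}. \tag{11}
$$
We apply this to a sawtooth function of the potential, with a shape adapted to $q$.

Let $U$ be the continuous function of period 1 and mean zero with slope $1-1/q$ on $(0,q)$ and slope 1 on $(q,1)$. Each linear piece sweeps the same interval of length $1-q$, so
$$
\int_0^1U(\theta)^2d\theta=\frac{(1-q)^2}{12}.
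$$
Define $V(x)=\int_0^1[U(\theta+x)-U(\theta)]^2d\theta$. This function is even and has period 1, with $V(0)=V'(0)=0$. For $0\leq x\leq1/2$, two arcs of length $q$ shifted by $x$ overlap in length $(q-x)_+$, where $y_+=\max(y,0)$. Hence
$$
V''(x)=2\int_0^1U'(\theta+x)U'(\theta)\,d\theta=-2+\frac{2(q-x)_+}{q^2}.
$$
Integrating twice,
$$
V(x)=x-x^2-\frac q3+\frac{(q-x)_+^3}{3q^2},\qquad 0\leq x\leq\tfrac12.
$$
It follows that
$$
V(x)\geq|x|-x^2-q/3\qquad\text{for all real }x. \tag{12}
$$
For $|x|\leq1$ this uses $V(x)=V(1-x)$, and for $|x|>1$ the right side is negative.

Now insert $u_i=U(f_i+\theta)$ in (11) and integrate over $\theta\in[0,1]$. We get $\langle V(|\nabla f|)\rangle_b\leq(1-q)/6$. By (12),
$$
\big\langle|\nabla f|-|\nabla f|^2\big\rangle_b\leq\frac{1-q}6+\frac q3=\frac{h+1}{6h}.
$$
With (5), this is the left inequality of (6).

For the right inequality, take a proper coloring with $\chi$ colors. Assign the values $1/\chi,2/\chi,\dots,1$ to the color classes in uniformly random order, and call the result $f$. The ends of each edge receive a uniformly random pair of distinct values, so
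$$
\mathbb E|\nabla f|_e=\frac{\chi+1}{3\chi},\qquad\mathbb E|\nabla f|_e^2=\frac{\chi+1}{6\chi}.
$$
Some ordering therefore makes the average in (5) at least $(\chi+1)/(6\chi)$. This proves (6).

(ii) We may assume $w>0$. Since $\overline\pi=\sum_ec_eF_e^2$ and $zw=\sum_ec_e|F_e|$, the definition of $\kappa$ gives
$$
\overline\pi\,\sum_ec_e\;\geq\;\frac{\kappa(c)}2\,(zw)^2. \tag{13}
$$
With $t_e=|J_e|/a_e$, we have $c_e=a_et_e/(2\tanh^{-1}t_e)$. The function
$$
\frac t{\tanh^{-1}t}=\int_0^1(1+t)^s(1-t)^{1-s}ds
$$
is concave, so $\sum_ec_e\leq zw/(2\tanh^{-1}w)$. Substituting in (13) proves the first inequality of (7).

For the second, we fold the potential. Fix $L>0$ and let $g_i$ be the fractional part of $f_i/L$. If $|F_e|<L$, then $|\nabla g|_e$ equals $|F_e|/L$ or $1-|F_e|/L$. In every case $0\leq|\nabla g|_e\leq1$. Thus, on each edge,
$$
(L-|F|)\tanh\frac{|F|}2\leq\frac12|F|\,(L-|F|)_+\leq\frac{L^2}2\big(|\nabla g|-|\nabla g|^2\big).
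$$
Averaging with (3) and (5) gives $Lw-D\leq L^2/(4\kappa(a))$. The choice $L=2\kappa(a)w$ yields $D\geq\kappa(a)w^2$.

For optimality, let $f$ attain $\kappa(b)$, and use (4) with the potential $\epsilon f$. Take either $a=b$ or $a_e=b_eF_e/\tanh(F_e/2)$, the latter giving $c=b$. In both cases, as $\epsilon\to0$,
$$
D\sim\tfrac12\epsilon^2\langle|\nabla f|^2\rangle_b,\qquad w\sim\tfrac12\epsilon\langle|\nabla f|\rangle_b.
$$
So $D/w^2$ and $D/(w\tanh^{-1}w)$ both tend to $\kappa(b)$. For fixed rates, the same computation with $b=a^{\rm eq}$ and $p_i\propto p_i^{\rm eq}e^{\epsilon f_i}$ shows that the limit in (8) is at most $\kappa(a^{\rm eq})$. The reverse inequality follows from (7) and the continuity of $\kappa$.

(iii) Let $q=1/h(a)$. Let $Y$ be a random variable that equals 0 with probability $q$, and otherwise equals $|F_e|$ for an edge drawn with probability $a_e/z$. Apply (11) to $u_i=\cos\xi f_i$ and to $u_i=\sin\xi f_i$, and add the results. This gives $\langle\cos\xi F\rangle_a\geq\lambda$, or
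$$
\mathbb E\cos\xi Y\geq0\qquad\text{for all real }\xi. \tag{14}
$$

The triangle function $T_r(x)=(1-|x|/r)_+$ has Fourier transform $4\sin^2(\xi r/2)/(r\xi^2)$. For an integer $n\geq1$ we have $|\sin n\theta|\leq n|\sin\theta|$, so $nT_r-T_{nr}$ has a non-negative transform. By (14),
$$
n\,\mathbb ET_r(Y)\geq\mathbb ET_{nr}(Y)\geq1-\frac{\mathbb EY}{nr}.
$$
If $\eta\geq\mathbb ET_r(Y)$, it follows that $\mathbb EY\geq rn(1-n\eta)$, which also holds for $n=0$. Taking the integer $n$ nearest to $1/(2\eta)$,
$$
4\,\mathbb EY\geq r/\eta-r\eta. \tag{15}
$$

Choose
$$
s=\ln\Big(1+\frac q{1-w}\Big),\qquad r=1+s.
$$
The inequalities $x/(1+x)\leq\ln(1+x)\leq x$ give $1-w\leq q/s\leq q+1$. For $x\geq0$ we also have
$$
rT_r(x)\leq e^{r-1-x}\leq e^s\,[1-\tanh(x/2)].
$$
Therefore
$$
\mathbb ET_r(Y)\leq q+\frac{e^s(1-w)}r=q+\frac{q+1-w}{1+s}\leq q+\frac qs=:\eta.
$$
With this $\eta$, inequality (15) reads
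$$
4(1-q)\langle|F|\rangle_a\geq\frac{1-q^2}q\,s-2q-\frac qs.
$$
Since $(2q+q/s)/(1-q)\leq(3q+1)/(1-q)\leq5$, we obtain $4\langle|F|\rangle_a\geq(h+1)s-5$. Both factors in the expression (3) for $D$ increase with $|F|$, so Chebyshev's sum inequality gives $D\geq w\langle|F|\rangle_a$. This proves (9).

For the converse, use (4) on $K_h$ with equal traffic and $f_i=i\delta$. As $\delta$ runs over $(0,\infty)$, the weight takes every value in $(0,1)$. At most a fraction $2/h$ of the edges has $|F|=j\delta$, so
$$
1-w\leq\frac2h\sum_{j\geq1}2e^{-j\delta}=\frac4{h(e^\delta-1)}.
$$
Hence $\delta\leq\ln[1+4/(h(1-w))]$. Finally, $D\leq\langle|F|\rangle_a=(h+1)\delta/3$, which is (10). ∎

***Remarks -*** Parts (i) and (ii) give (2). They also show that the constant in (1) is optimal for a given network with detailed balance if and only if the network is bipartite. The constant $3h/(h+1)$ is exact on $K_h$ with equal weights, and it is within 1% of optimal for every real $h\geq2$ (see Appendix). Inequality (13) likewise improves the mobility bound $\overline\pi\sum_ec_e\geq(\sum_e|J_e|)^2$ of [5], by a factor of at least $3h/(2h+2)$.

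The second bound in (7) and the bound (9) use only $w$ and the traffic, which is measured by counting jumps without regard to direction. For integer $h$ and $w\geq1/2$, they determine the least possible $D$ up to a universal factor:
$$
\frac X{20}\leq\inf D\leq\frac{4X}3,\qquad X=(h+1)\ln\Big(1+\frac1{h(1-w)}\Big).
$$
The upper bound follows from (10). For the lower bound, use (9) if $X\geq10$, and $D\geq2w^2\geq1/2$ otherwise.

In particular, for $1-w\gg1/h$ the least dissipation grows like $1/(1-w)$, whereas $B(w)$ grows only logarithmically. As $w\to1$ at fixed $h$, the ratio $\inf D/B(w)$ lies asymptotically between $(h+1)/4$ and $(h+1)/3$. At $h=100$ and $w=0.99$, for example, (1) gives $D\geq5.2$ and (9) gives $D\geq16$.

This unbounded gain requires the instantaneous traffic. Suppose instead that the rates are fixed and obey detailed balance, and that $D\geq\Phi(w)$ for all $p$, with $\Phi$ convex. Then $\Phi\leq2B$. To see this, note that $D$ and $w$ do not depend on the normalization of $p$. Put $p_i=p_i^{\rm eq}X_i$, with independent $X_i$ equal to $(1\mp v)/(1\pm v)$ with probability $(1\pm v)/2$. Averaging edge by edge gives $\mathbb E[zw]=v\,\mathbb Ez$ and $\mathbb E[zD]=2B(v)\,\mathbb Ez$. Jensen's inequality with weights $z$ then gives $\Phi(v)\leq2B(v)$.

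Several ingredients have classical precedents. Comparing the two ends of (6) recovers Hoffman's inequality $h\leq\chi$ [10]. On a complete graph with equal weights, (6) is the known bound on Gini's mean difference by the standard deviation [11]. Averaging over color classes is a standard device for maximum cuts [12]. The comparison of $T_r$ with $T_{nr}$ is a doubling estimate for positive definite measures, of the kind studied in [13].

***Application I: fully connected levels and Potts spins -*** The systems simulated in [3] are $K_k$ with equal rates and $k=2,3,4$. There, the difference $D-B(w)$ decays to zero in time. By (6) and (8), every nonequilibrium initial condition has
$$
\liminf_{t\to\infty}\frac D{B(w)}\geq\frac{3k}{2(k+1)}.
$$
So the relative gap persists: the ratio is asymptotically at least $9/8$ for three levels and $6/5$ for four. Because $p(t)-p^{\rm eq}$ decays without changing shape, these limits are attained when the initial probabilities form an arithmetic progression.

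The same constants occur in many-body systems. Take $n$ spins with $k$ values each, arbitrary energies $E_i$, and single-spin rates $W_{ij}=1/(1+e^{\beta(E_i-E_j)})$. At the moment of a quench from infinite temperature, $p$ is uniform, and so is the traffic. The graph is the $n$-fold Cartesian power of $K_k$. It has $\lambda=-1/(k-1)$, and the sum of the spins modulo $k$ is a proper coloring. Thus $h(a)=\chi=k$. At that moment, (9) holds with $h=k$, and
$$
D\geq\frac{3k}{k+1}\,w^2
$$
for all $n$, $\beta$ and energies. By (4), this constant is optimal over the choice of energies.

***Application II: planar networks -*** By the four color theorem [14], together with (6) and (8),
$$
\liminf_{p\to p^{\rm eq}}\frac D{B(w)}\leq\frac65 \tag{16}
$$
for all rates obeying detailed balance on a planar graph. Equality holds for $K_4$ with equal rates. On planar networks, the constant in (1) can therefore be raised at most to $12/5$.

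Conversely, (16) implies the four color theorem by an elementary argument. Given a connected planar graph $G$, attach to each edge two new vertices that form a $K_4$ with its ends. The new graph $G^+$ is planar, and its edges are partitioned into these copies of $K_4$. Set all rates on $G^+$ equal to 1. By (16), (8) and (5), some $f$ satisfies
$$
\big\langle|\nabla f|-|\nabla f|^2\big\rangle\geq\frac5{24}. \tag{17}
$$
On one copy of $K_4$, order the values as $f_1\leq\dots\leq f_4$ and shift them to have mean zero. The sum over its six edges is
$$
\sum_{i=1}^4(2i-5)f_i-4\sum_{i=1}^4f_i^2=\frac54-4\sum_{i=1}^4\Big(f_i-\frac{2i-5}8\Big)^2.
$$
Each copy thus has average at most $5/24$, and (17) forces equality in all of them. The values in each copy are then spaced by exactly $1/4$, so $4(f_i-f_j)\in\{\pm1,\pm2,\pm3\}$ on every edge. Shift $f$ to vanish at one vertex. By connectivity, all $4f_i$ are integers, and their residues modulo 4 color $G$ properly.

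***Application III: steady states -*** We now drop detailed balance and assume $\dot p=0$. The currents then form a circulation, $\sum_jJ_{ij}=0$. Conversely, every circulation with $|J_e|<a_e$ occurs in a steady state, by setting $W_{ij}p_j=(a_{ij}+J_{ij})/2$. For a graph containing a cycle, let $t_e=|J_e|/a_e$ and define
$$
\gamma(a)=\min_{J\neq0}\frac{\langle t^2\rangle_a}{\langle t\rangle_a^2},
\qquad\text{so that}\qquad
\frac1{\gamma(a)}=\max_J\,\langle2t-t^2\rangle_a, \tag{18}
$$
where $J$ runs over circulations. Apply Jensen's inequality to $\tanh^{-1}$ with weights $a_et_e$. For $w>0$, this gives
$$
D=\langle2t\tanh^{-1}t\rangle_a\geq2w\tanh^{-1}\frac{\langle t^2\rangle_a}w\geq2w\tanh^{-1}(\gamma w)\geq\gamma(a)B(w).
$$
Scaling a minimizing circulation to zero shows that $\gamma(a)$ is the optimal factor for the given traffic.

One can make $\gamma$ large trivially by placing most of the traffic on an edge whose removal disconnects the graph, since that edge carries no current. To exclude such cases, say that $a$ has *no bottleneck* if each edge carries at most half of the traffic of every cut containing it. This condition is necessary for $\gamma=1$, because the net current across a cut vanishes. It is far from sufficient.

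***Proposition -*** *There is a universal constant $C$ such that $\gamma(a)\leq C\sqrt{\ln N}$ for every connected planar network with $N\geq3$ states and no bottleneck. For arbitrarily large $N$, there are such networks with $\gamma(a)\geq\frac15\sqrt{\ln N}$.*

The proof is in the Appendix. It uses planar duality to bring in two results on Euclidean embeddings: Rao's theorem [15], and the recursive diamond construction of Newman and Rabinovich [16], which we adapt to currents.

***Discussion and Conclusions -*** The involution argument of [3] treats the edges of the Markov graph as unrelated pairs of events. Kirchhoff's laws couple them. Under detailed balance, the cycle law raises the constant 2 to a value between $3h/(h+1)$ and $3\chi/(\chi+1)$, so the supremum of the constant over all networks is exactly 3. When the traffic has a large Hoffman number, the same law makes nearly one-way motion much more costly than (1) suggests. In planar steady states without bottlenecks, the current law can raise the constant by a factor of order $\sqrt{\ln N}$, and no more.

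We leave three questions open. We have proved (2) with $h=h(c)$, and we do not know whether it also holds with $h=h(a)$. The exact coefficient as $w\to1$, between $(h+1)/4$ and $(h+1)/3$, is undetermined. Finally, our upper bound for steady states uses planarity, and general graphs may allow a larger factor.

***Appendix -*** *Non-integer $h$.* Write $\Lambda=h/(h-1)=1-\lambda$ and $\Lambda_k=k/(k-1)$. The lower bound in (6) says that $3/\kappa\leq2-1/\Lambda$.

Let $k\leq h\leq k+1$. On the Cartesian product of $K_k$ and $K_{k+1}$, spread fractions $\alpha$ and $1-\alpha$ of the weight evenly over the two types of edge. Eigenvalues add in a Cartesian product, so $\Lambda=\alpha\Lambda_k+(1-\alpha)\Lambda_{k+1}$, and a suitable $\alpha$ gives the required $h$. The potential $f(i,j)=i/k+j/(k+1)$ in (5) yields
$$
\frac3\kappa\geq2-\frac\alpha{\Lambda_k}-\frac{1-\alpha}{\Lambda_{k+1}}\geq1+\frac1{k+1}.
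$$
Maximizing over $\alpha$ shows that the middle expression is below $2-1/\Lambda$ by at most $(\Lambda_{k+1}^{-1/2}-\Lambda_k^{-1/2})^2$. This is less than $0.012$ for $k=2$ and less than $0.003$ for $k\geq3$. In both cases $\kappa<1.01\cdot3h/(h+1)$.

*Upper bound of the Proposition.* Rao's theorem [15] concerns the shortest-path metric $d$ of a connected planar graph with $M\geq2$ vertices and positive edge lengths. It provides a map $\varphi$ into Euclidean space such that
$$
d(x,y)/\Delta\leq\|\varphi(x)-\varphi(y)\|\leq d(x,y),\qquad\Delta\leq C_0\sqrt{\ln M},
$$
with $C_0$ universal.

Apply it to the planar dual of $G$, which has $M\leq2N$ vertices, giving the dual of $e$ the length $a_e$. Since there is no bottleneck, the faces $x,y$ on the two sides of $e$ are distinct. Any other simple dual path from $x$ to $y$ closes a dual cycle, which is a cut of $G$ containing $e$. That path therefore has length at least $a_e$, and so $d(x,y)=a_e$.

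Let $g$ be a standard Gaussian vector, and set $J_e=g\cdot[\varphi(x)-\varphi(y)]$, with $x$ on the left of the oriented edge. These differences cancel around each vertex, so $J$ is a circulation. Each $J_e/a_e$ is a centered Gaussian with standard deviation $\sigma_e\in[1/\Delta,1]$. Hence
$$
\mathbb E[2t_e-t_e^2]=2\sqrt{2/\pi}\,\sigma_e-\sigma_e^2\geq\frac{\sigma_e}2\geq\frac1{2\Delta}.
$$
By (18), $\gamma\leq2\Delta$.

*Lower bound of the Proposition.* Fix an integer $\ell\geq1$ and put $n=\ell^2$. Start with a single edge, called an arm of generation 0. At step $j=0,\dots,n-1$, replace each arm $xy$ of generation $j$ by four arms $xu,uy,xv,vy$ of generation $j+1$ and one *rung* $uv$, where $u,v$ are new vertices. After the last step, subdivide as follows:

- Each of the $4^n$ final arms becomes a path of $\ell$ edges with traffic 1.
- Each of the $4^j$ rungs of step $j$ becomes a path of $2^{n-j}$ edges with traffic $2^{n-j}$.

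The graph is planar. The arms carry total traffic $\ell4^n$, and the rungs carry total traffic $\ell^24^n$.

To check that there is no bottleneck, call everything that descends from an arm a *block*. A block of generation $j$ contains $2^{n-j}$ edge-disjoint paths of final arms between its ends. The ends of a rung of step $j$ are therefore joined, through $x$ and through $y$, by $2^{n-j}$ such paths. Each final arm lies on a cycle of traffic 1. So, for every edge $e$, the other edges can carry a flow of size $a_e$ between its ends without exceeding their own traffic. Every cut containing $e$ thus has traffic at least $2a_e$.

Now take a nonzero circulation. A block meets the rest of the graph only at its ends, so it carries a well-defined net current $I$. Its sub-blocks $xu,xv$ carry $I/2\pm\alpha$, and $uy,vy$ carry $I/2\pm\beta$, for some $\alpha,\beta$. Its rung then carries $R=\alpha-\beta$. The squares of the four sub-block currents sum to
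$$
I^2+2\alpha^2+2\beta^2\geq I^2+R^2.
$$
Summing over all blocks of generations $0,\dots,n-1$ gives
$$
\sum_{\text{rungs}}R^2\leq\sum_{\text{final arms}}I^2=:S.
$$
In particular $S>0$. The arms contribute $\ell S$ to $\sum_eJ_e^2/a_e$, and the rungs contribute $\sum R^2\leq S$. By the Cauchy–Schwarz inequality, each of the two groups contributes at most $\ell\,2^n\sqrt S$ to $\sum_e|J_e|$. Therefore
$$
\frac{\langle t^2\rangle_a}{\langle t\rangle_a^2}=\frac{z\sum_eJ_e^2/a_e}{(\sum_e|J_e|)^2}\geq\frac{(\ell+\ell^2)4^n\cdot\ell S}{4\ell^2\,4^nS}=\frac{\ell+1}4.
$$
The number of states is at most the number of edges, so $N\leq(\ell+1)4^{\ell^2}\leq4^{(\ell+1)^2}$. It follows that $\gamma\geq\sqrt{\ln N}/(4\sqrt{\ln4})>\frac15\sqrt{\ln N}$. ∎
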